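# Consistency Thresholds for the Zero-One Composite Model of Maximum Rank Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Xiu cast maximum rank correlation (MRC) as a zero-one composite optimization problem by sorting the responses and keeping only the $n-1$ comparisons between neighbors. We determine what the global minimizers of this model estimate. For every covariate density and a broad class of noise laws, a finite first moment forces the fitted direction to converge in law to a limit that is symmetric under $w\mapsto-w$ and has full support. For a family of designs with exponential or heavier tails, we give a necessary and sufficient condition for consistency. With power tails and fixed noise, it holds exactly when the tails are heavier than Cauchy. For Gaussian data, consistency holds exactly when the noise level is $o(\sqrt{\log n/n})$, and we find the limit law in the critical window. Finally, above a critical weight, adding the MRC term to Gaussian ridge regression strictly lowers the rank correlation of the fit.

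## 1. Introduction.

We study the following instance of zero-one composite optimization. Observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ are sorted so that $y_1<\dots<y_n$. Let $X=(x_1,\dots,x_n)^\top$, let $B\in\mathbb R^{(n-1)\times n}$ be given by $(Ba)_i=a_i-a_{i+1}$, and fix $\xi>0$. The problem is
$$\min_{w\in\mathbb R^p}\ \mathcal R(w):=\|(\xi\mathbf 1+BXw)_+\|_0=\sum_{i<n}\mathbb I\{\xi+(x_i-x_{i+1})^\top w>0\}.\tag{1}$$
Zhang and Xiu [19, Section 7.4] introduced $\mathcal R$ as a way to carry out maximum rank correlation (MRC) estimation. They proposed the regression model
$$\min_{w\in\mathbb R^p}\ \tfrac12\|Xw-y\|^2+\tfrac{\lambda_1}2\|w\|^2+\lambda_2\mathcal R(w),\qquad\lambda_1,\lambda_2>0.\tag{2}$$
Their reason is transitivity: a score that orders all neighbors correctly orders all pairs correctly. With noisy data and $n\gg p$, such a score typically does not exist. This raises the question of this paper: *when does minimizing $\mathcal R$ recover the regression direction, and what does it return otherwise?*

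The MRC estimator of Han [8] uses all $\binom n2$ pairs. Sherman [15] proved that it is asymptotically normal, and Fan et al. [7] treated growing dimension. Its objective can be evaluated in $O(n\log n)$ operations [1], but the exact formulation of Shin and Todorov [16] has a binary variable for each pair. This makes a formulation with $n-1$ rows attractive for augmented Lagrangian methods such as those in [19, 20].

Reducing the number of pairs is also the subject of incomplete U-statistics. Clémençon et al. [4] showed that $O(n)$ random pairs preserve the usual learning rate. See Davy et al. [6] and Ke [10] for recent work on other sampling schemes. That theory uses a reduced criterion that estimates the complete one. The pairs in (1) are selected through the responses and are not reweighted, and we will see that this property fails.

For a single $w$, the number of wrongly ordered neighbors is the difference-sign statistic of Moore and Wallis [13], whose power against trend was studied by Stuart [17]. Treating neighbors in a sorted sample as conditionally independent copies is an idea used by Hsing and Carroll [9], Chatterjee [3], and Lin and Han [12], and we use it too. These works concern the value of a statistic. To our knowledge, the statistical behavior of the minimizers of (1) and (2) has not been studied.

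Our contributions are the following.

- **Inconsistency for general designs.** Under a first moment condition, the direction of a minimizer of (1) converges in law to the minimizer of a centered Gaussian field. A ranking and its reverse are equally likely in the limit (Theorem 1).
- **An exact criterion.** For a family of designs with exponential or heavier tails, consistency holds if and only if an explicit integral grows faster than $\sqrt n$ (Theorem 2). This shows that the first moment above cannot be replaced by any lower moment.
- **The Gaussian threshold.** The critical noise level is $\sqrt{\log n/n}$, and we identify the limit law throughout the critical window (Theorem 3).
- **The effect on ridge regression.** For Gaussian data, the term $\mathcal R$ in (2) never improves the limiting direction. Above a critical $\lambda_2$ it turns the fit away from the truth, and the rank correlation tends to zero as $\lambda_2\to\infty$ (Theorem 4).

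These results concern global minimizers with $p$ fixed or $p=o(n)$. They do not conflict with the algorithmic convergence theorems of [19], which assume that $BX$ has full row rank.

Section 2 develops the probabilistic tools. Sections 3, 4 and 5 treat (1), and Section 6 treats (2).

## 2. Notation and Preliminaries.

Let $\mathbb S$ be the unit sphere of $\mathbb R^p$, where $p\ge2$ is fixed until Section 6. We write $e_1,e_2$ for the first two coordinate vectors and $w=(w_1;w_\perp)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Total variation distance is $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and $\Rightarrow$ denotes weak convergence. The positive constants $c,C$, and those implicit in $\asymp$, do not depend on $n$.

The data are $n$ independent copies of $(x,y)$, where
$$y=\Gamma(t),\qquad t=x^\top w^\circ+\sigma\varepsilon,\qquad\|w^\circ\|=1.$$
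Here $\Gamma$ is strictly increasing, and $x$ and $\varepsilon$ are independent with fixed densities. The level $\sigma>0$ may depend on $n$ when we say so. After a rotation, $w^\circ=e_1$. We write $x=(s;r)$, so that $t=s+\sigma\varepsilon$.

Indices refer to the sorted sample. Put $\mathbf t=(t_1,\dots,t_n)$ and $\Delta_i=t_{i+1}-t_i$, and let $P_t$ be the law of $x$ given $t$. Given $\mathbf t$, the $x_i$ are independent with laws $P_{t_i}$ [2]. Define
$$I_i(w)=\mathbb I\{(x_i-x_{i+1})^\top w\ge0\},\qquad L(w)=\sum_{i<n}I_i(w).$$
We have $\mathcal R\ge L$, and $\mathcal R(aw)=L(w)$ for all sufficiently large $a$. Hence the directions of the global minimizers of (1) are exactly the minimizers of $L$ on $\mathbb S$.

Let $\hat w_n\in\mathbb S$ be any measurable choice of such a minimizer. We call it *consistent* if $\hat w_n\to e_1$ in probability. All results hold for every choice.

**Lemma 1 (Uniform Deviation).** *Let $z_1,\dots,z_n\in\mathbb R^p$ be independent, and let $A$ range over all open or closed affine half-spaces. For an absolute constant $C$,*
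$$\mathbb E\sup_A\Big|\sum_{i<n}\big(\mathbb I\{z_i-z_{i+1}\in A\}-\mathbb P(z_i-z_{i+1}\in A)\big)\Big|\le C\sqrt{np}.$$

*Proof.* The terms with odd $i$ are independent, and so are those with even $i$. Half-spaces have VC dimension $p+1$. Symmetrization and the entropy bound for VC classes [18, Sections 2.2, 2.3 and 2.6] apply to each of the two sums. ∎

The limiting fluctuations are described by the cyclic order of three scores.

**Definition 1.** A *triple law* $\Pi$ is the law of $(d,d')=(z-z',z'-z'')$, where $z,z',z''$ are conditionally i.i.d. from a possibly random density. For $v,v'\in\mathbb S$, set
$$\omega(v)=\operatorname{sgn}\big[(d^\top v)(d'^\top v)((d+d')^\top v)\big],\qquad K_\Pi(v,v')=\tfrac1{12}\mathbb E_\Pi[\omega(v)\omega(v')].$$

**Lemma 2 (Limit Field).** *For each $n$, let $z_1,\dots,z_n$ be independent with absolutely continuous laws $Q_1,\dots,Q_n$. Let $\Pi_i$ be the triple law of $Q_i$. Suppose that*
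$$\frac1n\sum_{i<n}\mathrm{TV}(Q_i,Q_{i+1})\to0,\qquad\frac1n\sum_{i\le n}\Pi_i\Rightarrow\Pi\tag{3}$$
*for a triple law $\Pi$. Form $I_i$ from the $z_i$, and put $Z_n(v)=n^{-1/2}\sum_{i<n}(I_i(v)-\mathbb EI_i(v))$.*

*(i) $Z_n\Rightarrow\mathbb G$ in $\ell^\infty(\mathbb S)$, where $\mathbb G$ is a continuous centered Gaussian field with covariance $K_\Pi$.*

*(ii) For each continuous function $m$ on $\mathbb S$, the field $\mathbb G+m$ almost surely has a unique minimizer.*

*(iii) If $F\subset\mathbb S$ is closed, $v_0\in\mathbb S\setminus F$ and $M\ge0$, then $\mathbb P(\mathbb G(v_0)+M<\min_F\mathbb G)>0$.*

*Proof.* (i) For three i.i.d. points with a density, let $J_{ab}(v)$ be the indicator that point $a$ scores at least as high as point $b$, minus $\frac12$. Each $J_{ab}$ has mean zero, and $J_{12}+J_{23}+J_{31}=\omega/2$ almost surely. Cyclic symmetry gives
$$\mathbb E\big[J_{12}(v)J_{12}(v')+J_{12}(v)J_{23}(v')+J_{23}(v)J_{12}(v')\big]=\tfrac1{12}\mathbb E[\omega(v)\omega(v')].\tag{4}$$
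This is the identity behind Daniels' inequality for rank correlations [5].

The sequence $(I_i)$ is 1-dependent. In the covariance terms involving $(z_i,z_{i+1},z_{i+2})$, replace the joint law by $Q_i^{\otimes3}$. By (3), the total error is $o(n)$. Thus (4) gives
$$\operatorname{Cov}(Z_n(v),Z_n(v'))=\frac1n\sum_iK_{\Pi_i}(v,v')+o(1)\to K_\Pi(v,v'),$$
since $\omega(v)\omega(v')$ is $\Pi$-almost everywhere continuous in $(d,d')$. The central limit theorem for bounded 1-dependent arrays [14] yields finite-dimensional convergence.

For tightness, apply [18, Theorem 2.11.1] separately to odd and even $i$. For indicators of half-spaces, that theorem gives asymptotic equicontinuity provided that
$$\sup_{\|v-v'\|\le\eta_n}\frac1n\sum_i\mathbb P(I_i(v)\ne I_i(v'))\to0\quad\text{whenever }\eta_n\to0.$$
By compactness it suffices to consider $v_n,v_n'\to v$. For each $\eta>0$ and large $n$, a disagreement forces $z_i-z_{i+1}$ into the closed set $\{d:|d^\top v|\le\eta\|d\|\}$. By (3), the upper limit of the average probability is at most the $\Pi$-probability of this set. The latter tends to zero with $\eta$.

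(ii) A continuous Gaussian process on a compact metric space has a unique minimizer almost surely if all its increments have positive variance [11, Lemma 2.6]. Here
$$\operatorname{Var}(\mathbb G(v)-\mathbb G(v'))=\tfrac13\Pi(\omega(v)\ne\omega(v')).$$
If $v\ne v'$, some triple satisfies $\omega(v)\omega(v')=-1$. Indeed, any generic triple works when $v'=-v$, and otherwise the two sets of scores can be prescribed independently. The relation persists on three small balls around these points, and under translation and positive dilation. Near a Lebesgue density point of the set where the density is positive, sufficiently small copies of all three balls have positive probability. The variance is therefore positive.

(iii) Write $\mathbb G(v)=12K_\Pi(v,v_0)\mathbb G(v_0)+\widetilde{\mathbb G}(v)$, where $\widetilde{\mathbb G}$ is continuous and independent of $\mathbb G(v_0)$. The proof of (ii) shows that $\max_F12K_\Pi(\cdot,v_0)<1$. The stated event therefore occurs whenever $\sup|\widetilde{\mathbb G}|$ is below a fixed large bound and $\mathbb G(v_0)$ is sufficiently negative. ∎

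We apply these lemmas conditionally on $\mathbf t$, so that $Z_n$ is centered given $\mathbf t$. If (3) holds in probability, then the conditional law of $Z_n$ converges in probability, as one sees by passing to almost surely convergent subsequences.

## 3. Inconsistency under a First Moment.

The following assumption places no smoothness or independence condition on the coordinates of $x$.

**Assumption 1.** The level $\sigma$ is fixed. The noise $\sigma\varepsilon$ has density $q=\exp(-\psi)$, where $\psi\in C^2$ and $|\psi''|\le l$. Moreover, $\mathbb P(|t|>T)=o(1/T)$ as $T\to\infty$.

Gaussian, logistic and Student densities have bounded $\psi''$. The tail condition holds whenever $\mathbb E|t|<\infty$.

We first show that the total information separating neighbors is smaller than the fluctuations of $L$.

**Lemma 3 (Total Variation along the Sample).** *Under Assumption 1, $D_n:=\sum_{i<n}\mathrm{TV}(P_{t_i},P_{t_{i+1}})$ satisfies $\mathbb ED_n=o(\sqrt n)$.*

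*Proof.* Integrating $q(a+u)\ge q(a)\exp(-\psi'(a)u-lu^2/2)$ over $u$ gives $q\le C\exp(-\psi'^2/(2l))$. Hence $q,q',q''$ are bounded. The density $h(t)=\mathbb E\,q(t-s)$ of $t$ may therefore be differentiated twice under the expectation.

Let $\mathbb E_t$ denote expectation under $P_t$, and let $V(t)$ be the variance of $\psi'(t-s)$ under $P_t$. Then
$$(\log h)'(t)=-\mathbb E_t\psi'(t-s),\qquad V(t)=(\log h)''(t)+\mathbb E_t\psi''(t-s).\tag{5}$$
The density of $P_t$ with respect to the law of $x$ is $q(t-s)/h(t)$. Its logarithmic derivative in $t$ is $\mathbb E_t\psi'-\psi'$. Consequently
$$\mathrm{TV}(P_a,P_b)\le\frac12\int_a^b\sqrt{V(t)}\,dt\qquad(a<b).\tag{6}$$
By (5) and the Cauchy–Schwarz inequality,
$$\int_a^b\sqrt V\le\sqrt{(b-a)\big(l(b-a)+(\log h)'(b)-(\log h)'(a)\big)}.\tag{7}$$

To control the boundary terms, note that $\int_a^b\psi'^2q=q'(b)-q'(a)+\int_a^b\psi''q$. Let $b\to\infty$ and $a\to-\infty$ along points with $q'(b)\le0\le q'(a)$. This gives $\int\psi'^2q\le l$. By (5) and Jensen's inequality, $\mathbb E[(\log h)'(t)^2]\le l$. Hence
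$$\mathbb E\max_i|(\log h)'(t_i)|\le\sqrt{nl}.$$

Take $T=\eta\sqrt n$. The number of neighboring pairs not contained in $[-T,T]$ is at most the number of $t_i$ outside this interval. Sum (6) over the other pairs, and use (7) between the extreme sample points in $[-T,T]$. We obtain
$$\mathbb ED_n\le n\,\mathbb P(|t|>T)+\sqrt{T(lT+\sqrt{nl})}.$$
Thus $\limsup\mathbb ED_n/\sqrt n\le\sqrt{\eta(l\eta+\sqrt l)}$ for every $\eta>0$. ∎

**Theorem 1 (Symmetric Limit).** *Suppose that Assumption 1 holds. Let $\Pi$ be the triple law of three copies of $x$ that are conditionally independent given $t$, and let $\mathbb G$ have covariance $K_\Pi$. Then*
$$\frac{L-(n-1)/2}{\sqrt n}\Rightarrow\mathbb G\ \text{ in }\ell^\infty(\mathbb S),\qquad\hat w_n\Rightarrow W:=\operatorname*{argmin}_{\mathbb S}\mathbb G.$$
*The vectors $W$ and $-W$ have the same law, and its support is all of $\mathbb S$. In particular, $\hat w_n$ is inconsistent.*

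*Proof.* Two i.i.d. points with a density are ordered either way with probability $\frac12$. Therefore
$$\sup_{w\in\mathbb S}\big|\mathbb E[L(w)\mid\mathbf t]-(n-1)/2\big|\le D_n=o_P(\sqrt n).$$
Lemma 3 also gives the first condition in (3). The second follows from the law of large numbers for the unsorted $t_i$. Lemma 2(i) now proves the convergence of the process.

The limit is continuous and has a unique minimizer by Lemma 2(ii). The argmax theorem [18, Theorem 3.2.2] therefore gives $\hat w_n\Rightarrow W$. Symmetry follows from $K_\Pi(-v,-v')=K_\Pi(v,v')$. Full support follows from Lemma 2(iii), with $F$ the complement of an open neighborhood of $v_0$. ∎

## 4. A Necessary and Sufficient Condition for Consistency.

Theorem 1 leaves open the cases of heavy tails and of vanishing noise. One criterion covers both for the following designs.

**Assumption 2.** The noise $\varepsilon$ is standard normal. The variables $s$ and $r$ are independent, and $\mathbb E\|r\|^2<\infty$. The density $f$ of $s$ is positive, and $\log f$ is $l$-Lipschitz.

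Define
$$H_n=\int_{\mathbb R}\min\Big\{\frac1\sigma,\ nf(t),\ n^2f(t)^2\Big\}\,dt.$$

In the next two lemmas, Assumption 2 holds and all constants are uniform over $\sigma\in(0,1]$. The density $h$ of $t$ then satisfies $h\asymp f$, and $\log h$ is $l$-Lipschitz. The conditional density of $\varepsilon$ given $t$ satisfies
$$c\,\varphi(a)\exp(-l|a|)\le\frac{\varphi(a)f(t-\sigma a)}{h(t)}\le C\varphi(a)\exp(l|a|).\tag{8}$$

**Lemma 4 (Excess Loss of One Pair).** *For $w\in\mathbb S$, put $m_i(w)=\mathbb E[I_i(w)-I_i(e_1)\mid\mathbf t]$.*

*(i) Both $m_i(w)$ and $\mathrm{TV}(P_{t_i},P_{t_{i+1}})$ lie in $[0,\,C\min\{1,\Delta_i/\sigma\}]$.*

*(ii) For each $\theta\in(0,\pi/2)$, there are $\delta\in(0,1]$ and $c>0$ such that*
$$m_i(w)\ge c\min\{1,\Delta_i/\sigma\}\,\mathbb I\{\Delta_i\le\delta\}\qquad\text{whenever }\angle(w,e_1)\ge\theta.$$

*(iii) For $w_0=(e_1+e_2)/\sqrt2$, we have $m_i(w_0)\le C/\Delta_i^2$.*

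*Proof.* Put $S_i=s_{i+1}-s_i=\Delta_i+\sigma(\varepsilon_i-\varepsilon_{i+1})$. The difference $I_i(w)-I_i(e_1)$ equals $1$ on the event $\{S_i>0,\ I_i(w)=1\}$. Up to a null set, it equals $-1$ on the image of this event under the exchange of $x_i$ and $x_{i+1}$. This exchange multiplies their conditional density by $\exp(-\Delta_iS_i/\sigma^2)$. Hence
$$m_i(w)=\mathbb E\Big[\mathbb I\{S_i>0\}\,I_i(w)\big(1-\exp(-\Delta_iS_i/\sigma^2)\big)\Bigm|\mathbf t\Big].\tag{9}$$

(i) Formula (9) gives $0\le m_i\le1$. If $\Delta_i\le\sigma$, then $\mathbb E[|S_i|\mid\mathbf t]\le C\sigma$ by (8), and so $m_i\le C\Delta_i/\sigma$. For total variation, use (6), whose proof needs no tail condition. Here $V(t)=\operatorname{Var}(\varepsilon\mid t)/\sigma^2\le C/\sigma^2$.

(ii) The vector $r_i-r_{i+1}$ has a fixed symmetric density, and it is independent of $\mathbf t$ and the noise. Choose $\eta>0$ such that $\mathbb P((r_i-r_{i+1})^\top u\ge\eta\|u\|)\ge\frac14$ for all $u$. Set $\delta=\min\{1,\frac12\eta\tan\theta\}$, and suppose that $\Delta_i\le\delta$.

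By (8), the event $\varepsilon_i-\varepsilon_{i+1}\in[\delta/2,\delta]$ has conditional probability at least $c$. On this event, $\sigma\delta/2\le S_i\le2\delta$. Since $w_1\le\|w_\perp\|\cot\theta$, we get $w_1S_i\le\eta\|w_\perp\|$. Thus $I_i(w)=1$ with conditional probability at least $\frac14$. The last factor in (9) is at least $1-\exp(-\delta\Delta_i/(2\sigma))$, which proves the claim.

(iii) The event $I_i(w_0)=1$ requires $(x_i-x_{i+1})^\top e_2-\sigma(\varepsilon_i-\varepsilon_{i+1})\ge\Delta_i$. The left side has bounded conditional second moment, so Markov's inequality applies. ∎

**Lemma 5 (Spacings).** *Fix $\delta\in(0,1]$, and put $U_n(\delta)=\sum_{i<n}\min\{1,\Delta_i/\sigma\}\,\mathbb I\{\Delta_i\le\delta\}$. For $n\ge3$,*
$$\mathbb EU_n(\delta)\asymp H_n,\qquad\operatorname{Var}U_n(\delta)\le Cn,\qquad\mathbb E\sum_{i:\Delta_i>1}\Delta_i^{-2}\le CH_n.$$

*Proof.* Condition on one unsorted observation being at $t$, and write $\nu=nf(t)$. The gap to its right neighbor has density
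$$(n-1)\,h(t+a)\Big(1-\int_t^{t+a}h\Big)^{n-2},\qquad a>0.$$
For $a\le1$, the inner integral is comparable to $af(t)$ and bounded away from $1$, because $\log h$ is Lipschitz. The gap density then lies between $c\nu\exp(-C\nu a)$ and $C\nu\exp(-c\nu a)$.

Integrate this density against $\min\{1,a/\sigma\}$ over $[0,\delta]$. The result is comparable to $\nu$ when $\nu\le1$, and to $\min\{1,1/(\nu\sigma)\}$ when $\nu>1$. Multiplying by $nh(t)\asymp\nu$ and integrating over $t$ gives the first assertion.

Replacing one observation changes $U_n(\delta)$ by at most $4$. The Efron–Stein inequality gives the second assertion.

Finally, let $\pi_j=\min\{1,\,n\mathbb P(j\le t<j+1)\}$ for $j\in\mathbb Z$. Two distinct unit cells $j,j'$ are both occupied with probability at most $\pi_j\pi_{j'}$. For an integer $k\ge1$, the expected number of gaps in $(k,k+1]$ is therefore at most
$$\sum_j\pi_j(\pi_{j+k}+\pi_{j+k+1})\le2\sum_j\pi_j^2\le C\int\min\{1,nf\}^2\le CH_n.$$
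Multiply by $k^{-2}$ and sum over $k$. ∎

**Theorem 2 (Consistency Criterion).** *Suppose that Assumption 2 holds, and that either*

*(a) $\sigma$ is fixed, or*

*(b) $\sigma=\sigma_n\to0$ and $\mathbb P(|s|>T)=o(1/T)$.*

*Then $\hat w_n$ is consistent if and only if $H_n/\sqrt n\to\infty$.*

*Proof.* Rescaling $x$ and $\sigma$ by a common constant preserves $L$ and changes $H_n$ by a bounded factor. We may thus assume $\sigma\le1$. We have
$$L(w)-L(e_1)=\sum_im_i(w)+\sqrt n\,\big(Z_n(w)-Z_n(e_1)\big),\tag{10}$$
and $\sup|Z_n|=O_P(1)$ by Lemma 1.

"$\Leftarrow$" Fix $\theta\in(0,\pi/2)$, and take $\delta$ from Lemma 4(ii). Lemma 5 gives $U_n(\delta)/\sqrt n\to\infty$ in probability. With probability tending to one, (10) is therefore positive for all $w$ with $\angle(w,e_1)\ge\theta$.

"$\Rightarrow$" Suppose that $H_n=O(\sqrt n)$ along a subsequence, and work along it. For every $T>0$,
$$N_n:=\#\{i:\Delta_i>1\}\le2T+\#\{i:|t_i|>T\}.$$
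Thus $N_n=o_P(n)$ in case (a). In case (b), taking $T=\eta\sqrt n$ with $\eta$ arbitrarily small gives $N_n=o_P(\sqrt n)$. In both cases, Lemmas 4(i) and 5 yield
$$\sum_i\mathrm{TV}(P_{t_i},P_{t_{i+1}})\le C(U_n(1)+N_n)=o_P(n).$$

*Case (a).* Lemma 2 applies with $\Pi$ as in Theorem 1. Lemmas 4 and 5 give $\mathbb E\sum_im_i(w_0)\le CH_n$. For some $M$, the event $\{\sum_im_i(w_0)\le M\sqrt n\}$ thus has probability at least $\frac12$, and it depends only on $\mathbf t$.

Let $F=\{w\in\mathbb S:\angle(w,e_1)\le\pi/8\}$. By Lemma 2(i) and (iii), the conditional probability of $\{Z_n(w_0)+M<\min_FZ_n\}$ exceeds a positive constant with probability tending to one. When both events occur, (10) and $m_i\ge0$ imply $L(w_0)<\min_FL$. Hence $\liminf\mathbb P(\hat w_n\notin F)>0$.

*Case (b).* Use the coordinates $z_i=(s_i/\sigma;r_i)$ and $v\propto(\sigma w_1;w_\perp)$. This change preserves all comparisons, total variation distances, the sign of the first coordinate, and the directions $\pm e_1$.

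Since $|\log f(t-\sigma a)-\log f(t)|\le l\sigma|a|$, the law of $\varepsilon$ given $t$ tends to $N(0,1)$ in total variation, uniformly in $t$. So (3) holds with $\Pi$ the triple law of $(-\varepsilon;r)$. Also,
$$\sum_im_i(-e_1)\le C(U_n(1)+N_n)=O_P(\sqrt n).$$
Repeat the argument of case (a) with $v_0=-e_1$ and $F=\{v_1\ge0\}$. It gives $\liminf\mathbb P(\hat w_n^\top e_1<0)>0$. ∎

**Remark 1.** Suppose that $f(t)\asymp(1+|t|)^{-1-\alpha}$, as for the Student law with $\alpha$ degrees of freedom. Splitting the integral at $|t|=(n\sigma)^{1/(1+\alpha)}$ gives
$$H_n\asymp n^{1/(1+\alpha)}\sigma^{-\alpha/(1+\alpha)}\qquad(1/n\le\sigma\le C).$$
For Laplace or logistic $f$, one finds $H_n\asymp\sigma^{-1}\log(2+n\sigma)$ in the same range. Since $H_n$ is nonincreasing in $\sigma$, Theorem 2 gives the following thresholds.

| Tail of $s$ | Noise level | Consistent if and only if |
|---|---|---|
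| power, $\alpha>0$ | fixed | $\alpha<1$ |
| power, $\alpha>1$ | $\sigma_n\to0$ | $\sigma_n=o(n^{-1/2+1/(2\alpha)})$ |
| exponential | $\sigma_n\to0$ | $\sigma_n=o(n^{-1/2}\log n)$ |

The first row shows that no moment of order less than one suffices in Theorem 1. The Cauchy law itself lies on the inconsistent side.

## 5. The Critical Window for Gaussian Data.

Assumption 2 excludes Gaussian covariates, for which a more explicit analysis is available. Let $x\sim N(0,I)$ and $\varepsilon\sim N(0,1)$, and let $\sigma=\sigma_n>0$ be arbitrary. Set
$$\kappa=\frac{\sigma}{\sqrt{1+\sigma^2}},\qquad\tau_i=\frac{t_i}{\sqrt{1+\sigma^2}},\qquad k(a)=\Phi(a/\sqrt2)-\tfrac12.$$
The $\tau_i$ are standard normal order statistics. The function $k$ is odd and increasing, with $k'(0)=1/(2\sqrt\pi)$ and $k(a)\le\min\{k'(0)a,\frac12\}$ for $a\ge0$.

**Lemma 6.** *Locally uniformly in $\beta\in\mathbb R$, in probability,*
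$$M_n(\beta):=\frac1{\sqrt n}\sum_{i<n}k\Big(\beta\sqrt{\frac n{\log n}}\,(\tau_{i+1}-\tau_i)\Big)\to\frac\beta{\sqrt\pi}.$$

*Proof.* By oddness and monotonicity it suffices to fix $\beta>0$.

The expected number of $\tau_i$ outside $[-\sqrt{\log n},\sqrt{\log n}]$ is $O(\sqrt{n/\log n})$. The gaps inside this interval have total length at most $2\sqrt{\log n}$. Hence $M_n(\beta)\le\beta/\sqrt\pi+o_P(1)$.

For the lower bound, fix $a\in(0,1)$, and put $T=a\sqrt{\log n}$ and $\ell=n^{a^2/2-1}\log^2n$. Partition $[-T,T]$ into intervals with lengths in $[\ell,2\ell]$. Each has probability at least $c\log^2n/n$, so all are occupied with probability tending to one. The gaps inside $[-T,T]$ are then at most $4\ell$, and their total length is at least $2T-4\ell$.

Since $\ell\sqrt{n/\log n}\to0$, we may linearize $k$ on these gaps. This gives $M_n(\beta)\ge(1-o(1))\,a\beta/\sqrt\pi$. Let $a\uparrow1$. ∎

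**Theorem 3 (Gaussian Threshold).** *Let $b_n=\sigma_n^{-1}\sqrt{\log n/n}$, and let $\hat v_n$ be the unit vector in the direction $(\kappa\hat w_{n,1};\hat w_{n,\perp})$. Let $\mathbb G$ be the centered Gaussian field on $\mathbb S$ with covariance*
$$\frac1{2\pi}\Big(\arcsin(v^\top v')-2\arcsin\frac{v^\top v'}2\Big).$$

*(i) If $b_n\to b\in[0,\infty)$, then*
$$\hat v_n\Rightarrow\operatorname*{argmin}_{v\in\mathbb S}\Big\{\mathbb G(v)-\frac{b\,v_1}{\sqrt\pi}\Big\}.$$

*(ii) The estimator $\hat w_n$ is consistent if and only if $\sigma_n=o(\sqrt{\log n/n})$.*

*(iii) If $\sigma$ is fixed, then $\hat w_n\Rightarrow N/\|N\|$, where $N\sim N(0,I+\sigma^{-2}e_1e_1^\top)$. If $\sigma_n\to0$ and $b_n\to0$, the limit law of $\hat w_n$ gives mass $\frac12$ to each of $e_1$ and $-e_1$.*

*Proof.* (i) Given $\mathbf t$, the vectors $z_i=(s_i/\kappa;r_i)$ are independent with laws $N(\tau_ie_1/\sigma,I)$. In the coordinates $v\propto(\kappa w_1;w_\perp)$ with $v\in\mathbb S$,
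$$\mathbb E[L\mid\mathbf t]=\frac{n-1}2-\sum_{i<n}k\Big(\frac{v_1}\sigma(\tau_{i+1}-\tau_i)\Big)=\frac{n-1}2-\sqrt n\,M_n(b_nv_1).\tag{11}$$
The total variation distance between $N(0,I)$ and $N(ae_1,I)$ is $2\Phi(|a|/2)-1\le2k(|a|)$. The sum of the distances between neighbors is thus at most $2\sqrt nM_n(b_n)=O_P(\sqrt n)$. Every $\Pi_i$ is the triple law of $N(0,I)$, so Lemma 2 applies.

The sign indicators of two centered jointly normal variables with correlation $\rho$ have covariance $\arcsin(\rho)/(2\pi)$. The three correlations in (4) are $v^\top v'$, $-v^\top v'/2$ and $-v^\top v'/2$. This gives the stated covariance. Now combine (11), Lemma 6, Lemma 2(ii) and the argmax theorem.

(ii) Suppose that $b_n\to\infty$, and fix $\theta\in(0,\pi/2)$. If $\angle(w,e_1)\ge\theta$, then $v_1/\sigma\le\cot\theta$. The sum in (11) is then at most $C(\tau_n-\tau_1)=O_P(\sqrt{\log n})$. At $w=e_1$ it equals $\sqrt nM_n(b_n)$, and $M_n(b_n)\to\infty$ in probability. Lemma 1 gives consistency.

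Otherwise $b_n\to b<\infty$ along a subsequence. Apply Lemma 2(iii) with $v_0=-e_1$, $F=\{v_1\ge0\}$ and $M=2b/\sqrt\pi$. It shows that the limit in (i) has a negative first coordinate with positive probability.

(iii) In both cases $b=0$. The field $\mathbb G$ is rotation invariant, so its minimizer is uniform on $\mathbb S$. Both claims follow from $\hat w_n\propto(\hat v_{n,1}/\kappa;\hat v_{n,\perp})$. ∎

## 6. Application to Ridge Regression.

In (2), the quadratic term keeps $w$ bounded, so the margin $\xi$ matters. We first identify what $\mathcal R$ measures in this situation. The dimension may now depend on $n$.

**Lemma 7 (Limit of the Zero-One Term).** *Suppose that Assumption 1 holds, with the law of $s$ fixed. Let $x,x'$ be conditionally i.i.d. given $t$. Then*
$$\sup_{w\in\mathbb R^p}\Big|\frac{\mathcal R(w)}n-\frac12-\frac12\,\mathbb P\big(|(x-x')^\top w|<\xi\big)\Big|=O_P\big(\sqrt{p/n}\big).$$

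*Proof.* Let $A_w=\{(x,x'):\xi+(x-x')^\top w>0\}$. The bound in Lemma 3 depends only on the laws of $s$ and the noise. By Lemmas 1 and 3, $\mathcal R(w)$ is uniformly within $O_P(\sqrt{np})$ of $\sum_{i\le n}P_{t_i}^{\otimes2}(A_w)$.

This sum is the conditional expectation, given $\mathbf t$, of the number of points in $A_w$ among $n$ i.i.d. copies of $(x,x')$. By Jensen's inequality and the VC bound, it is uniformly within $O_P(\sqrt{np})$ of $n\mathbb P(A_w)$. The symmetry of $x-x'$ gives the stated form of $\mathbb P(A_w)$. ∎

Minimizing $\mathcal R$ therefore favors scores that differ widely between observations with the *same* response.

Now take the Gaussian model of Section 5 with $y=t$. Fix $\sigma,\xi,\lambda_1,\lambda_2$, and let $2\le p=o(n)$. For $a\in\mathbb R$ and $d\ge0$, define
$$\rho=\sqrt{\kappa^2a^2+d^2},\qquad\mathcal F(a,d)=\frac{(a-1)^2+d^2}2+\lambda_2\Phi\Big(\frac\xi{\sqrt2\rho}\Big),$$
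where the last term equals $\lambda_2$ at $\rho=0$. Put $\rho_*=\sigma\sqrt{1+\sigma^2}$.

If $(a,d)=(w_1,\|w_\perp\|)$, then Kendall's rank correlation between $x^\top w$ and $y$ on new data is
$$\mathcal K(a,d)=\frac2\pi\arcsin\frac a{\sqrt{(1+\sigma^2)(a^2+d^2)}}.$$
Ordinary ridge regression converges to $(1,0)$, where $\mathcal K$ is maximal.

**Theorem 4 (Loss of Rank Correlation).** *Let $\tilde w_n$ be a global minimizer of (2). The distance from $(\tilde w_{n,1},\|\tilde w_{n,\perp}\|)$ to $\operatorname{argmin}\mathcal F$ tends to zero in probability. Moreover, there is $\lambda_c\in(0,\infty)$, depending only on $\sigma$ and $\xi$, with the following properties.*

*(i) If $\lambda_2<\lambda_c$, every minimizer of $\mathcal F$ has $d=0$ and $1<a\le1+\sigma^2$.*

*(ii) If $\lambda_2>\lambda_c$, every minimizer has $a=1+\sigma^2$ and $d>0$. Hence $\mathcal K(a,d)<\mathcal K(1,0)$.*

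*(iii) As $\lambda_2\to\infty$, the minimizers satisfy $d\sim(\lambda_2\xi/(2\sqrt\pi))^{1/3}$. Hence $\mathcal K(a,d)\to0$.*

*(iv) If $\xi^2\le6\kappa^2$, then*
$$\lambda_c=\frac{2\sqrt\pi\,\rho_*^3}\xi\exp\Big(\frac{\xi^2}{4\rho_*^2}\Big).$$

*Proof.* In Lemma 7 we have $(x-x')^\top w\sim N(0,2\rho^2)$. So $\mathcal R(w)/n-\Phi(\xi/(\sqrt2\rho))\to0$ uniformly, in probability. Since $p=o(n)$, we also have $\|X^\top X/n-I\|\to0$ and $\|X^\top\varepsilon/n\|\to0$ in probability.

The objective of (2), divided by $n$, therefore approaches $\mathcal F+\sigma^2/2$ uniformly on balls of fixed radius. Comparison with $w=e_1$ confines $\tilde w_n$ to such a ball with probability tending to one. As $\mathcal F$ is continuous and coercive, the first assertion follows.

Extend $\mathcal F$ evenly in $d$. The origin is not a minimizer, because $\mathcal F(1,0)<\mathcal F(0,0)$. At any minimizer, stationarity gives
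$$a(1-\kappa^2\chi)=1,\qquad d(1-\chi)=0,\qquad\text{where }\ \chi=\chi(\rho):=\frac{\lambda_2\xi}{2\sqrt\pi\rho^3}\exp\Big(-\frac{\xi^2}{4\rho^2}\Big).$$
There are two cases.

*Case I: $d>0$.* Then $\chi=1$, $a=1/(1-\kappa^2)=1+\sigma^2$, and $\rho^2=\rho_*^2+d^2$.

*Case II: $d=0$.* The second-order condition in $d$ gives $\chi\le1$. Hence $1<a\le1+\sigma^2$ and $\kappa<\rho\le\rho_*$.

In particular, a minimizer has $d>0$ exactly when $\rho>\rho_*$.

Next take minimizers for two different weights and add their optimality inequalities. Since $\Phi(\xi/(\sqrt2\rho))$ is strictly decreasing in $\rho$, the value of $\rho$ at the larger weight is at least that at the smaller weight.

For small $\lambda_2$ we have $\sup_\rho\chi<1$, so Case II holds. For every $\lambda_2$, the inequalities $\chi\le1$ and $\rho>\kappa$ give
$$\rho^3\ge\frac{\lambda_2\xi}{2\sqrt\pi}\exp\Big(-\frac{\xi^2}{4\kappa^2}\Big),$$
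so Case I holds for large $\lambda_2$. Let $\lambda_c$ be the infimum of the weights for which some minimizer has $d>0$. Monotonicity proves (i) and (ii). Assertion (iii) follows from $\chi=1$ and $\rho\to\infty$.

Finally, if $\xi^2\le6\kappa^2$, then $\chi$ is strictly decreasing on $[\kappa,\infty)$. Thus $\chi(\rho_*)<1$ excludes Case I, and $\chi(\rho_*)>1$ excludes Case II. Solving $\chi(\rho_*)=1$ for $\lambda_2$ proves (iv). ∎

**Remark 2.** The critical weight can be small. For $\sigma=\xi=0.1$, assertion (iv) gives $\lambda_c\approx0.046$.

## 7. Conclusion.

Comparisons between sorted neighbors certify a perfect ranking, but they generally fail to measure the quality of an imperfect one. The number of wrongly ordered neighbors fluctuates on the scale $\sqrt n$. For the designs of Sections 4 and 5, recovery occurs exactly when the signal accumulated along the gaps exceeds this scale, which requires very heavy tails or vanishing noise. The failure comes from sorting: randomly chosen pairs, equally few in number, do approximate the full MRC criterion [4].

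Two cases remain open. We have not obtained an exact criterion when $r$ depends on $s$, and we have not treated $p$ comparable to or larger than $n$.

## References

[1] Abrevaya J (1999) Computation of the maximum rank correlation estimator. *Econom. Lett.* 62:279–285.

[2] Bhattacharya PK (1974) Convergence of sample paths of normalized sums of induced order statistics. *Ann. Statist.* 2:1034–1039.

[3] Chatterjee S (2021) A new coefficient of correlation. *J. Amer. Statist. Assoc.* 116:2009–2022.

[4] Clémençon S, Colin I, Bellet A (2016) Scaling-up empirical risk minimization: Optimization of incomplete U-statistics. *J. Mach. Learn. Res.* 17(76):1–36.

[5] Daniels HE (1950) Rank correlation and population models. *J. Roy. Statist. Soc. Ser. B* 12:171–181.

[6] Davy L, Clémençon S, Laclau C (2026) Doing well with less! On sampling techniques for empirical pairwise loss estimation/minimization. arXiv:2606.02345.

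[7] Fan Y, Han F, Li W, Zhou XH (2020) On rank estimators in increasing dimensions. *J. Econometrics* 214:379–412.

[8] Han AK (1987) Non-parametric analysis of a generalized regression model: The maximum rank correlation estimator. *J. Econometrics* 35:303–316.

[9] Hsing T, Carroll RJ (1992) An asymptotic theory for sliced inverse regression. *Ann. Statist.* 20:1040–1061.

[10] Ke ZT (2026) Concentration inequalities for incomplete U-statistics over arbitrary sampling graphs. arXiv:2607.17048.

[11] Kim J, Pollard D (1990) Cube root asymptotics. *Ann. Statist.* 18:191–219.

[12] Lin Z, Han F (2022) Limit theorems of Chatterjee's rank correlation. arXiv:2204.08031.

[13] Moore GH, Wallis WA (1943) Time series significance tests based on signs of differences. *J. Amer. Statist. Assoc.* 38:153–164.

[14] Orey S (1958) A central limit theorem for m-dependent random variables. *Duke Math. J.* 25:543–546.

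[15] Sherman RP (1993) The limiting distribution of the maximum rank correlation estimator. *Econometrica* 61:123–137.

[16] Shin Y, Todorov Z (2021) Exact computation of maximum rank correlation estimator. arXiv:2009.03844.

[17] Stuart A (1952) The power of two difference-sign tests. *J. Amer. Statist. Assoc.* 47:416–424.

[18] van der Vaart AW, Wellner JA (1996) *Weak Convergence and Empirical Processes* (Springer, New York).

[19] Zhang P, Xiu N (2021) Global convergence of inexact augmented Lagrangian method for zero-one composite optimization. arXiv:2112.00440, version of December 2021.

[20] Zhang P, Xiu N, Qi HD (2023) iNALM: An inexact Newton augmented Lagrangian method for zero-one composite optimization. arXiv:2306.08991.
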